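# A Short Proof of the Forgetron Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Forgetron of Dekel, Shalev-Shwartz and Singer is a kernel Perceptron that stores at most $B$ examples. They proved that if $B\ge 83$ and every instance satisfies $K(x,x)\le 1$, then it makes at most $2\|g\|^2+4L$ mistakes. Here $g$ is any hypothesis of norm at most $U=\frac14\sqrt{(B+1)/\log(B+1)}$, and $L$ is its cumulative hinge-loss. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. The proof consists of one telescoping sum and one geometric series. It removes the case analysis on the norm of the online hypothesis around which the original argument is built. Under the same assumptions on $B$ and $K$, it also gives a mistake bound, with larger constants, for competitors of norm $U<\|g\|<\sqrt{17}\,U$.

## 1 Introduction

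The kernel version of the Perceptron [7] stores every example on which it errs, so its memory may grow without limit. Crammer, Kandola and Singer [2] proposed to cap the number of stored examples by a *budget*. Dekel, Shalev-Shwartz and Singer [3] then showed that a strict budget is compatible with a relative mistake bound against competitors of small norm. Their algorithm, the Forgetron, scales its hypothesis down before discarding its oldest example. The scaling factors, called *shrinking coefficients*, are tuned to the data, and this tuning is the delicate part of the analysis.

The original proof is outlined in [3] and given in full in [4]. It replaces each shrinking coefficient $\phi_t$ by a surrogate $\Phi_t$. The surrogate is defined in three cases, which compare the norms of the hypothesis before and after the update with the bound $U$ on the competitor's norm. Both halves of the proof must handle these cases: the estimate of the damage done by shrinking, and the strong induction that bounds the product of the surrogates.

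Sutskever [8] later gave a less technical analysis of budget Perceptrons. He views forgetting as $L_2$-regularization, passes to online convex optimization, and applies a variant of Zinkevich's regret theorem for inexact gradients. His bounds are similar to the original ones, though to our knowledge they do not include the exact statement of [3] for its self-tuned coefficients. Other work changes the algorithm. The randomized Perceptron of Cavallanti, Cesa-Bianchi and Gentile [1] and the Ahpatron of Liao et al. [6] both compete with norms of order $\sqrt B$.

We prove the theorem of [3] as stated, with no surrogates and no appeal to a regret theorem. The new observation is that, for $B\ge83$ and $K(x_t,x_t)\le1$, the product of the shrinking coefficients *themselves* stays above a fixed geometric sequence. On the first round where it fell below, all the stored weights would decay geometrically with age. The triangle inequality would then make the removal so cheap that the algorithm would have shrunk less. This argument involves neither the competitor nor $U$.

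Several ingredients are inherited. We take from [3, 4] the squared-distance potential, its division into three steps, and the accounting for the removal step. The plan of bounding the total shrinkage by induction, using the maximality of each coefficient, is also theirs. Charging for shrinking in proportion to the competitor's squared norm is in the spirit of [8]. Geometric decay of the weights at a fixed rate was used to control truncation by Kivinen, Smola and Williamson [5].

Sec. 2 fixes notation and states the theorem. Sec. 3 bounds the number of mistakes for arbitrary shrinking coefficients. Sec. 4 analyzes the Forgetron's coefficients and completes the proof, and Sec. 5 compares it with the original.

## 2 Problem Setting

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Let $(x_1,y_1),\dots,(x_T,y_T)$ be examples with $y_t\in\{-1,+1\}$. Throughout the paper we assume $K(x_t,x_t)\le1$, and logarithms are natural. Writing $z_t=y_tK(x_t,\cdot)$, we have
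$$\|z_t\|\le 1\qquad\text{and}\qquad \langle f,z_t\rangle=y_tf(x_t)\quad\text{for all } f\in\mathcal H_K .$$

On round $t$ the learner holds a hypothesis $f_t$, starting from $f_1=0$, and predicts $\operatorname{sign}(f_t(x_t))$. As in the pseudo-code of [3], the round counts as a mistake if $\langle f_t,z_t\rangle\le0$. We let $M$ be the number of such rounds. The hinge-loss of a competitor $g\in\mathcal H_K$ on round $t$ is
$$\hat\ell_t=\max\{0,\,1-\langle g,z_t\rangle\}.$$
For an integer budget $B\ge 1$ we set
$$n=B+1,\qquad U=\tfrac14\sqrt{n/\log n}.$$
Our goal is the following result about the Forgetron, whose pseudo-code appears in Fig. 1.

**Theorem 1** (Thm. 2 of [3]). *Suppose that $B\ge83$ and $K(x_t,x_t)\le1$ for all $t$. For every $g\in\mathcal H_K$ with $\|g\|\le U$, the Forgetron with budget $B$ satisfies*
$$M\le 2\|g\|^2+4\sum_{t=1}^T\hat\ell_t .$$

The algorithm changes its state only when it makes a mistake. Deleting all other rounds therefore preserves $M$, and it cannot increase the competitor's cumulative loss. In the analysis we may thus assume that **every round is a mistake**, so that $T=M$.

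## 3 The Cost of the "Shrinking" and "Removal" Steps

Fix for now any coefficients $\phi_t\in(0,1]$. The update on round $t$ consists of a Perceptron step, a shrinking step and, once $t>B$, the removal of the oldest stored example:
$$f_t'=f_t+z_t,\qquad f_t''=\phi_tf_t',\qquad f_{t+1}=f_t''-s_tz_{t-B}.$$
Here $s_t$ is the weight of the oldest example in $f''_t$. For $t\le B$ nothing is removed and $f_{t+1}=f''_t$. Each example enters with weight $1$ and is rescaled on every round until it leaves. Hence, for $t>B$,
$$f''_t=\sum_{i=t-B}^{t}(\phi_i\cdots\phi_t)\,z_i,\qquad s_t=\phi_{t-B}\cdots\phi_t\in(0,1]. \tag{1}$$
Following [3], we measure the cost of the removal by
$$\Psi_t=s_t^2+2s_t\bigl(1-\langle f_t'',z_{t-B}\rangle\bigr) \tag{2}$$
for $t>B$, and we set $\Psi_t=0$ for $t\le B$.

**Lemma 1.** *For any coefficients $\phi_t\in(0,1]$ and any $g\in\mathcal H_K$,*
$$M\le\|g\|^2+2\sum_{t=1}^M\hat\ell_t+\sum_{t=1}^M\Psi_t+\frac{\|g\|^2}{2}\log\frac1{\phi_1\cdots\phi_M}.$$

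*Proof.* Let $D(f)=\|f-g\|^2$ and $a_t=1-\langle g,z_t\rangle$, so that $\hat\ell_t=\max\{0,a_t\}$. We follow $D$ through the three steps.

For the Perceptron step, $\langle f_t,z_t\rangle\le0$ and $\|z_t\|\le1$ give
$$D(f_t')-D(f_t)=2\langle f_t-g,z_t\rangle+\|z_t\|^2\le 2a_t-1 .$$

For the shrinking step, the path $h(u)=e^{-u}f'_t$ satisfies
$$\frac{d}{du}D(h)=2\langle g-h,h\rangle=\tfrac12\|g\|^2-2\bigl\|h-\tfrac12 g\bigr\|^2\le\tfrac12\|g\|^2 .$$
Integrating over $0\le u\le\log(1/\phi_t)$ gives
$$D(f_t'')-D(f_t')\le\tfrac12\|g\|^2\log(1/\phi_t).$$

For the removal step, which occurs when $t>B$,
$$D(f_{t+1})-D(f''_t)\le s_t^2-2s_t\langle f_t''-g,z_{t-B}\rangle=\Psi_t-2s_ta_{t-B}.$$

Add these inequalities over all rounds. The left-hand sides sum to $D(f_{M+1})-D(0)\ge-\|g\|^2$. On the right, the total coefficient of $a_i$ is $2(1-s_{i+B})$ if $i+B\le M$, and $2$ otherwise. It lies in $[0,2]$, so the terms containing $a_i$ contribute at most $2\hat\ell_i$. Therefore
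$$-\|g\|^2\le -M+2\sum_{t=1}^M\hat\ell_t+\sum_{t=1}^M\Psi_t+\tfrac12\|g\|^2\sum_{t=1}^M\log(1/\phi_t).\qquad\blacksquare$$

## 4 The Forgetron Mistake Bound

The Forgetron sets $\phi_t=1$ for $t\le B$. On later rounds it takes the largest $\phi_t\in(0,1]$ for which
$$\Psi_1+\dots+\Psi_t\le\tfrac{15}{32}\,t. \tag{3}$$
Fig. 1 gives the algorithm of [3] on a general sequence, using their function
$$\Psi(\sigma,\phi,\mu)=(\sigma\phi)^2+2\sigma\phi(1-\phi\mu).$$
The amount added to $Q$ in the figure is the $\Psi_t$ of Eq. (2), because $\sigma_r\phi_t=s_t$ and $\phi_t\mu=\langle f''_t,z_r\rangle$.

```
INPUT: kernel K, budget B
INITIALIZE: I = ∅, Q = 0, m = 0
For t = 1, 2, ...
    let f = Σ_{i∈I} σ_i z_i ;  predict sign(f(x_t)) ;  receive y_t
    If y_t f(x_t) ≤ 0
        m ← m + 1
        I ← I ∪ {t} ;  σ_t ← 1 ;  f' = f + z_t            (Perceptron step)
        If |I| > B
            r = min I ;  μ = y_r f'(x_r)
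            φ_t = max{ φ ∈ (0,1] : Q + Ψ(σ_r, φ, μ) ≤ (15/32) m }
            Q ← Q + Ψ(σ_r, φ_t, μ)
            σ_i ← φ_t σ_i for all i ∈ I                   (shrinking step)
            I ← I \ {r}                                   (removal step)
```

*Figure 1: The Forgetron of Dekel, Shalev-Shwartz and Singer.*

Eq. (3) is trivial for $t\le B$. For $t>B$, the cost $\Psi_t$ is a continuous function of the candidate coefficient and vanishes at $0$. Given Eq. (3) on round $t-1$, every sufficiently small coefficient is therefore feasible, and the maximum is attained. So Eq. (3) holds on all rounds.

If $\phi_t<1$, then Eq. (3) is an equality, since otherwise $\phi_t$ could be increased. Subtracting Eq. (3) for round $t-1$ shows that
$$\phi_t<1\quad\Longrightarrow\quad t>B\ \text{ and }\ \Psi_t\ge\tfrac{15}{32}. \tag{4}$$
This implication limits the total shrinkage.

**Lemma 2.** *Let $B\ge83$ and $\theta=n^{-1/n}$. The coefficients chosen by the Forgetron satisfy $\phi_1\cdots\phi_t\ge\theta^{\,t}$ for all $0\le t\le M$.*

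*Proof.* The claim holds for $t=0$. Suppose that it first fails on round $t$. Then
$$\phi_i\cdots\phi_t=\frac{\phi_1\cdots\phi_t}{\phi_1\cdots\phi_{i-1}}<\theta^{\,t-i+1}\qquad\text{for all }1\le i\le t .$$
In particular $\phi_t<\theta<1$, so Eq. (4) gives $t>B$ and $\Psi_t\ge\frac{15}{32}$. On the other hand, Eq. (1) and the triangle inequality give
$$s_t<\theta^n=\frac1n,\qquad 1+\|f_t''\|\le1+\theta+\dots+\theta^n<\frac1{1-\theta}.$$
Substituting in Eq. (2),
$$\Psi_t\le s_t^2+2s_t\bigl(1+\|f''_t\|\bigr)<\frac1{n^2}+\frac{2}{n(1-\theta)}.$$
Since $n\ge84$ and $\log 84>4.42$,
$$n(1-\theta)=\int_0^{\log n}e^{-u/n}\,du\ \ge\int_0^{4.42}\Bigl(1-\frac u{84}\Bigr)du\ >\ 4.3 .$$
Hence $\Psi_t<\frac1{84^2}+\frac2{4.3}<0.466<\frac{15}{32}$, a contradiction. $\blacksquare$

Together, the two lemmas give an inequality with no restriction on the competitor.

**Theorem 2.** *Suppose that $B\ge83$ and $K(x_t,x_t)\le1$ for all $t$. For every $g\in\mathcal H_K$, the Forgetron with budget $B$ satisfies*
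$$\frac{17-\|g\|^2/U^2}{32}\;M\ \le\ \|g\|^2+2\sum_{t=1}^T\hat\ell_t .$$

*Proof.* Eq. (3) gives $\sum_t\Psi_t\le\frac{15}{32}M$, and Lemma 2 gives
$$\log\frac1{\phi_1\cdots\phi_M}\le\frac{M\log n}{n}=\frac{M}{16U^2}.$$
Inserting both in Lemma 1, we obtain
$$M\le\|g\|^2+2\sum_t\hat\ell_t+\frac{15}{32}M+\frac{\|g\|^2}{32U^2}M.\qquad\blacksquare$$

*Proof of Thm. 1.* If $\|g\|\le U$, the coefficient of $M$ in Thm. 2 is at least $\frac12$. $\blacksquare$

## 5 Discussion

The original analysis charges $U^2\log(1/\Phi_t)$ for a shrinking step and shows that the average of $\log(1/\Phi_t)$ is at most $(\log n)/(2n)$. We charge $\frac12\|g\|^2\log(1/\phi_t)$ and show that the average of $\log(1/\phi_t)$ is at most $(\log n)/n$. For $\|g\|\le U$, both accounts come to at most $M/32$.

The simplification comes from moving this factor of two. Completing the square halves the price of shrinking, so we can afford twice the rate of decay. At that rate the oldest weight in the proof of Lemma 2 is below $1/n$ instead of $1/\sqrt n$. The crude estimate $\|f''_t\|=O(n/\log n)$ from the triangle inequality is then enough. The norm of the online hypothesis never has to be compared with $U$, and so the surrogates and their three cases are not needed.

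Thm. 2 also widens the class of competitors. For $B\ge83$ and $K(x_t,x_t)\le 1$, it bounds $M$ whenever $\|g\|<\sqrt{17}\,U$. For example,
$$M\le32\|g\|^2+64\sum_{t=1}^T\hat\ell_t\qquad\text{whenever}\qquad\|g\|\le\sqrt{(B+1)/\log(B+1)}.$$
This enlarges the admissible norm by a constant factor. It does not remove the logarithm, which [1] and [6] do with different algorithms.
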